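\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\pdra}{\mathbin{{-}\!\!\!{<}}}
\newcommand{\apdra}{\mathbin{{=}\!\!{<}}}
\newcommand{\br}{\mathbin{\unrhd}}
\newcommand{\abr}{\mathbin{\underline{\blacktriangleright}}}
\newcommand{\mand}{\mathbin{\vartriangle}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Zt}{\mathsf{Z}}
\newcommand{\Et}{\mathsf{E}}
\newcommand{\At}{\mathsf{A}}
\newcommand{\ax}{\mathsf{ax}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Definable interaction conditions in the logic of\\ interrogative agendas and coalitions}
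\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which first-order conditions on influence, relevance and substitution can be defined, on relational frames, in the two-sorted logic of interrogative agendas and coalitions of Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg. A first-order condition is definable iff it is preserved under \emph{filter images}, a construction in which issues are sent to filters rather than to ultrafilters. A universal condition is definable iff it is equivalent to finitely many clauses whose influence premises contain no cycle, and in this case one computable axiom defines it. Hence, all nineteen conditions studied by those authors are definable, including the eight which they list as undefinable. Finally, deciding definability is $\Pi^p_2$-complete for conjunctions of clauses whose conclusions mention neither influence nor equality of agents. It is $\Sigma^0_1$-complete for universal conditions, and already for Horn conditions on influence alone.
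\end{abstract}

\section{Introduction}

Logical accounts of questions \cite{GS,vBM} make it possible to describe agents by the issues they care about. In \cite{CMPTW}, Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg apply this idea to deliberation. Their logic has one type of terms for coalitions and one for \emph{interrogative agendas}. Its connectives arise from three relations: influence between agents ($I$), relevance of issues to agents ($R$), and the willingness of an agent to substitute one issue for another ($S$).

The use of such a logic depends on which assumptions about $I$, $R$ and $S$ can be stated as axioms. In \cite{CMPTW}, nineteen \emph{interaction conditions} are examined one at a time. Proposition 21 there proposes axioms for eleven of them, and Proposition 22 asserts that the other eight are not definable. The search for extensions of the language which define the latter is left for future work.

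The present paper replaces this list with general criteria. We work with the relational semantics used in the proof of \cite[Proposition 22]{CMPTW}, and prove the following.
\begin{enumerate}
\item An elementary class of frames is definable iff it is closed under filter images. The same holds for any class of finite frames, relative to the finite frames (Theorem \ref{thm:gt}).
\item A universal condition is definable iff it is equivalent to a finite conjunction of clauses with acyclic influence premises, iff a certain axiom computed from it defines it (Theorem \ref{thm:universal}). This axiom also works over non-distributive lattices of agendas, such as the one arising from the sum rule, provided that $R$ and $S$ are read off from the operations (Proposition \ref{prop:nondistr}).
\item Deciding definability is $\Pi^p_2$-complete for finite conjunctions of clauses in which neither influence nor equality of agents occurs in conclusions (Theorem \ref{thm:pi2}). If either restriction is dropped, the problem becomes $\Sigma^0_1$-complete, and its version for finite frames is undecidable (Theorem \ref{thm:undecidable}).
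\end{enumerate}
By the second result, all nineteen conditions are definable, with no extension of the language. So \cite[Proposition 22]{CMPTW} is incorrect for the full language, and Remark \ref{rem:source} explains why.

\paragraph{Related work.} The language has modalities both for $R$ and $S$ and for their complements. Languages of this kind go back to \cite{GPT}, and operators of this kind for a ternary relation are studied in \cite{DGM,DGM2}. The closest earlier work is by Goranko \cite{Goranko}, who characterizes frame definability, in the style of Goldblatt and Thomason \cite{GT}, for a binary relation and its complement. The universal modality is treated in \cite{GP}, and over finite frames in \cite{vBtCY,Zeng}. Defining a universal condition by replacing its points with nonempty sets is a known device in such enriched languages \cite{Goranko,deRijke}, and we claim no novelty for it.

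Two features put the present logic outside these results. First, agendas have no negation. This makes morphisms into ultrafilter frames insufficient (Example \ref{ex:filters}), and leads us to filters, which also serve as partial points in possibility semantics \cite{Holliday}. Second, there is no modality for the complement of $I$. This is the source of both the acyclicity criterion and the undecidability. Acyclicity plays a related role in \cite{KZ,NT}, and our axioms adapt Fine's subframe formulas \cite{Fine}.

Modal definability of arbitrary first-order sentences is undecidable by Chagrova's theorem \cite{Chagrova} (see also \cite{BT}). Our reduction, from the triviality problem for groups, uses only universal Horn sentences about one binary relation, and it applies to ordinary tense logic as well (Corollary \ref{cor:tense}). We know of no earlier result for this class of sentences.

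\paragraph{Structure of this paper.} Section \ref{sec:prelim} fixes the language and its semantics. Section \ref{sec:universal} treats universal conditions, and Section \ref{sec:gt} arbitrary first-order conditions. Section \ref{sec:complexity} concerns the decision problem, and Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the framework of \cite[Sections 5 and 6]{CMPTW} and record two basic tools.

\subsection{Frames and their language}

A \emph{frame} is a structure $\F=(C,D,I,R,S)$, where $C$ and $D$ are disjoint nonempty sets of \emph{agents} and \emph{issues}, $I\subseteq C\times C$, $R\subseteq D\times C$ and $S\subseteq D\times C\times D$. We read $S(n,j,m)$ as `$j$ would replace $m$ with $n$'. A \emph{subframe} is an induced substructure with both sorts nonempty. The components of a second frame $\G$ are written with primes. A \emph{condition} is a first-order sentence about frames, possibly with equality.

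A valuation $v$ sends coalition variables to subsets of $C$ and agenda variables to subsets of $D$. Coalition terms are closed under the Boolean connectives, with constants $\top$ and $\bot_{\mathsf C}$. An agenda is identified with the set of issues it supports, and agendas are ordered by reverse inclusion. Thus, $\sqcap$ denotes union, $\sqcup$ denotes intersection, $\tau$ denotes $\varnothing$, and $\bot$ denotes $D$. There is no negation of agenda terms.

From now on, $T$ ranges over $I,R,R^c,S,S^c$, where $(\cdot)^c$ is the complement of a relation, and $r$ is the arity of $T$. For a position $k\le r$ and sets $A_l$ ($l\ne k$) of the appropriate types, let
\[
[T]_k(A_l)_{l\neq k}:=\{x\mid \text{no } \bar x\in T \text{ has } x_k=x \text{ and } x_l\in A_l \text{ for all } l\neq k\}.
\]
Write $-A$ for the complement of $A$ in $C$ or in $D$. The remaining connectives are interpreted as follows, where $c$ stands for a coalition and $e,e_1,e_2$ for agendas.\footnote{These are the operations of the complex algebra $\F^+$ of \cite{CMPTW}, with the residuals determined by the adjunction laws stated there. We write $\langle I\rangle$ and $\langle I^{-1}\rangle$ for the two influence diamonds. As in $\F^+$, the connectives $\pdra$ and $\br$ arise from the same relation $S$, and $\Diamond$ and $\rhd$ from the same $R$. We do not consider abstract algebras in which they are unrelated.}
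\begin{equation}\label{eq:table}
\begin{array}{lll}
\langle I\rangle c=-[I]_1(c) & \langle I^{-1}\rangle c=-[I]_2(c) &\\[2pt]
\Diamond c=[R^c]_1(c) & \blacksquare e=[R^c]_2(e) &\\[2pt]
{\rhd}c=-[R]_1(c) & {\blacktriangleright}e=[R]_2(-e) &\\[2pt]
c\pdra e=[S^c]_1(c,e)\quad & e_1\star e_2=[S^c]_2(e_2,e_1)\quad & c\apdra e=[S^c]_3(e,c)\\[2pt]
c\br e=-[S]_1(c,e) & e_1\abr e_2=[S]_2(-e_1,e_2) & c\mand e=[S]_3(-e,c)
\end{array}
\end{equation}
For instance, $\Diamond c$ is the set of issues relevant to all members of $c$, and ${\rhd}c$ the set of those relevant to some member. Also, $j\in e_1\star e_2$ iff $S(n,j,m)$ for all $m\in e_1$ and $n\in e_2$, while $j\in e_1\abr e_2$ iff $m\in e_2$ and $S(n,j,m)$ together imply $n\in e_1$.

A sequent $c_1\vdash c_2$ holds under $v$ if $v(c_1)\subseteq v(c_2)$, and $e_1\vdash e_2$ holds if $v(e_2)\subseteq v(e_1)$. A sequent is \emph{valid} on $\F$ if it holds under every valuation, and is \emph{refuted} on $\F$ otherwise. A class of frames, or a condition, is \emph{definable} if its members, or models, are exactly the frames validating some set of sequents. Definability \emph{relative to the finite frames} is the same notion with all frames required to be finite.

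\begin{lemma}\label{lem:tests}
Define the coalition terms
\[
\Zt(e):=(e\star\bot)\cap(\tau\abr e),\qquad \Et(c):=\Zt(\Diamond c)\cup\neg\Zt({\rhd}c),\qquad \At(c):=\neg\Et(\neg c).
\]
Each takes only the values $C$ and $\varnothing$. They take the value $C$ iff, respectively, $e$ is empty, $c$ is nonempty, and $c=C$.
\end{lemma}
\begin{proof}
An agent $j$ lies in $\Zt(e)$ iff the set $D\times\{j\}\times e$ is both contained in $S$ and disjoint from $S$, that is, iff $e=\varnothing$. If $c=\varnothing$, then $\Diamond c=D\ne\varnothing$ and ${\rhd}c=\varnothing$. If $c\neq\varnothing$, then $\Diamond c\subseteq{\rhd}c$, so $\Diamond c=\varnothing$ or ${\rhd}c\ne\varnothing$. This gives the claims about $\Et$ and $\At$.
\end{proof}

\subsection{Quotients and unravelling}

A \emph{quotient map} $h:\G\to\F$ is a type-preserving surjection which preserves and reflects $R$ and $S$, preserves $I$, and satisfies both \emph{back conditions} for $I$: if $h(x)Ij$ then $xI'y$ for some $y\in h^{-1}(j)$, and if $jIh(x)$ then $yI'x$ for some $y\in h^{-1}(j)$.

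We call $I$ a \emph{forest} if the undirected multigraph with one edge for each pair in $I$ has no cycle. Loops and double edges count as cycles.

\begin{lemma}\label{lem:quotient}
\begin{enumerate}
\item If $h:\G\to\F$ is a quotient map, then every sequent valid on $\G$ is valid on $\F$.
\item For every $\F$ there is a quotient map $\F^u\to\F$ which is the identity on issues, and such that the influence relation of $\F^u$ is a forest.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The map $h$ sends $T'$ into $T$, and every tuple in $T$ lifts to a tuple in $T'$ through any given preimage of one of its entries. Hence $h^{-1}$ commutes with every $[T]_k$. It also commutes with the Boolean operations and is injective, so refuting valuations pull back.

2. This is the usual two-way unravelling. The agents of $\F^u$ are the finite walks in $(C,I)$, in which each step follows an edge forwards or backwards and its direction is recorded. A walk influences its extensions by one forward step, and is influenced by its extensions by one backward step. Send each walk to its last agent, and pull back $R$ and $S$ along this map.
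\end{proof}

\section{Universal interaction conditions}\label{sec:universal}

We begin with the first of the conditions listed as undefinable in \cite{CMPTW}.

\begin{example}\label{ex:trans}
$S$ is \emph{transitive} if $S(n,j,m)$ and $S(o,j,n)$ imply $S(o,j,m)$. This is defined by
\[
(q\star q_1)\cap(q_2\abr q)\ \vdash\ (q_2\abr q_1)\cup(q\star\bot).
\]
Indeed, let $S$ be transitive and let $j$ lie in the left-hand side. If $q$ is empty, then $j\in q\star\bot$. Otherwise, fix $m\in q$. If $n\in q_1$ and $S(o,j,n)$, then $S(n,j,m)$, so $S(o,j,m)$, so $o\in q_2$. Hence $j\in q_2\abr q_1$. Conversely, if $j,m,n,o$ violate transitivity, then the sequent fails at $j$ for $q=\{m\}$, $q_1=\{n\}$ and $q_2=\{n'\mid S(n',j,m)\}$.
\end{example}

\begin{definition}
A \emph{pattern} is a finite conjunction $\pi$ of literals, none of which is an unnegated equality. A frame \emph{realizes} $\pi$ if some assignment satisfies it. The \emph{clause} $\neg\pi$ is the condition that $\pi$ is not realized. Its \emph{premises} are the unnegated atoms of $\pi$, and its \emph{conclusions} are the atoms negated in $\pi$. The pattern and the clause are \emph{acyclic} if the premises of the form $iIj$ form a forest on the agent variables.
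\end{definition}

Every universal condition is equivalent to a finite conjunction of clauses, since equalities among the premises can be removed by substitution. The \emph{diagram} $\delta_\Hh$ of a finite frame $\Hh$ is the pattern which has the elements of $\Hh$ as variables and consists of all true literals other than unnegated equalities.

For each variable $x$ of a pattern $\pi$, take a variable $p_x$ of the same type. Let $\gamma_\pi$ be the intersection of the terms $\Et(p_j)$ for its agent variables $j$, the terms $\neg\Zt(p_m)$ for its issue variables $m$, and the terms assigned to its literals by the following table.
\[
\begin{array}{l|l||l|l}
mRj & \At(p_j\to\blacksquare p_m) & \neg\, mRj & \Zt(p_m\sqcup{\rhd}p_j)\\[2pt]
S(n,j,m) & \At(p_j\to(p_m\star p_n)) & \neg S(n,j,m) & \Zt(p_n\sqcup(p_j\br p_m))\\[2pt]
i\ne j & \neg\Et(p_i\cap p_j) & m\neq n & \Zt(p_m\sqcup p_n)\\[2pt]
iIj & \At\big((p_i\to\langle I\rangle p_j)\cap(p_j\to\langle I^{-1}\rangle p_i)\big) & \neg\, iIj & \neg\Et(p_i\cap\langle I\rangle p_j)
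\end{array}
\]
Let $\sigma_\pi$ be the sequent $\gamma_\pi\vdash\bot_{\mathsf C}$. By Lemma \ref{lem:tests} and \eqref{eq:table}, a valuation refutes $\sigma_\pi$ iff the values $V_x$ of the variables $p_x$ are nonempty and satisfy:
\begin{itemize}
\item[(a)] every literal of $\pi$ not of the form $iIj$ is true whenever each occurrence of each variable $x$ is replaced by any member of $V_x$;
\item[(b)] for every literal $iIj$ of $\pi$, each member of $V_i$ influences some member of $V_j$, and each member of $V_j$ is influenced by some member of $V_i$.
\end{itemize}

\begin{lemma}\label{lem:pattern}
\begin{enumerate}
\item If $\F$ realizes $\pi$, then $\sigma_\pi$ is refuted on $\F$.
\item If $\pi$ is acyclic, then $\sigma_\pi$ defines the clause $\neg\pi$.
\item If $\sigma_{\delta_\Hh}$ is refuted on $\F$, then some subframe of $\F$ has a quotient map onto $\Hh$.
\end{enumerate}
\end{lemma}
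\begin{proof}
1. Take the $V_x$ to be the singletons given by a realization.

2. Let the sets $V_x$ refute $\sigma_\pi$. Choose a root in each tree of the forest. For each root and each issue variable $x$, choose any member of $V_x$. Moving away from the roots, use (b) to choose members of the remaining sets so that all literals $iIj$ hold. The other literals hold by (a), so $\pi$ is realized. The converse is item 1.

3. By (a), the sets $V_x$ are pairwise disjoint. On their union, send the members of $V_x$ to $x$. By (a), this map preserves and reflects $R$ and $S$. It preserves $I$ because of the literals $\neg\, iIj$, and the back conditions are (b).
\end{proof}

Let $\varphi$ be a universal condition with at most $d\ge1$ variables of each type. Call a frame \emph{small} if it has at most $d$ agents and at most $d$ issues. Every frame which violates $\varphi$ has a small subframe which violates it. Let $\ax(\varphi)$ be the sequent
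\[
\textstyle\bigcup_{\Hh}\gamma_{\delta_\Hh}\vdash\bot_{\mathsf C},
\]
where $\Hh$ ranges over the finitely many isomorphism types of small frames violating $\varphi$. This sequent is computable from $\varphi$.

\begin{thm}\label{thm:universal}
For a universal condition $\varphi$, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is definable;
\item $\varphi$ is preserved under quotient maps;
\item $\ax(\varphi)$ defines $\varphi$;
\item $\varphi$ is equivalent to a finite conjunction of acyclic clauses.
\end{enumerate}
Items 1--3 remain equivalent when all frames are required to be finite.
\end{thm}
\begin{proof}
Clearly 3 implies 1. By Lemma \ref{lem:pattern}.2, item 4 implies 1, and by Lemma \ref{lem:quotient}.1, item 1 implies 2.

Assume 2. If $\F$ violates $\varphi$, then it realizes the diagram of a small frame violating $\varphi$, so $\ax(\varphi)$ is refuted on $\F$. Conversely, let $\ax(\varphi)$ be refuted on $\F$. By Lemma \ref{lem:pattern}.3, some subframe of $\F$ has a quotient violating $\varphi$. By 2 this subframe violates $\varphi$, and since $\varphi$ is universal, so does $\F$. This proves 3. The implications among 1--3 proved so far also apply within the finite frames.

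It remains to derive 4 from 2. Let $\Theta$ be the set of acyclic clauses implied by $\varphi$. By compactness, it is enough to show that every model $\F$ of $\Theta$ satisfies $\varphi$. Let $h:\F^u\to\F$ be as in Lemma \ref{lem:quotient}.2, and regard the elements of $\F^u$ as variables. Let $\Pi$ consist of
\begin{itemize}
\item the literals $xIy$ such that $x$ influences $y$ in $\F^u$, and
\item all literals, other than unnegated equalities and unnegated $I$-atoms, which are true in $\F$ under the assignment $h$.
\end{itemize}
Each finite part $\pi$ of $\Pi$ is an acyclic pattern realized in $\F$. Hence $\neg\pi\notin\Theta$, so $\pi$ is realized in some model of $\varphi$. By compactness, some assignment $s$ into a model of $\varphi$ satisfies all of $\Pi$. The subframe $\G$ on the range of $s$ satisfies $\varphi$.

The map $s(x)\mapsto h(x)$ from $\G$ onto $\F$ is well defined because of the inequalities in $\Pi$. It preserves and reflects $R$ and $S$, and it preserves $I$ because of the negated $I$-atoms in $\Pi$. If $h(x)Ij$, then $x$ influences some $y\in h^{-1}(j)$ in $\F^u$, and so $s(x)I's(y)$. The other back condition is symmetric. Thus the map is a quotient map, and $\F\models\varphi$ by 2.
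\end{proof}

\begin{corollary}\label{cor:all}
Each of the nineteen conditions in \cite[Table 1]{CMPTW} is defined by a single sequent. In particular, this holds for the conditions that $S$ is transitive, reflexive, antisymmetric, single-stepped, Euclidean, unanimous, bi-coherent with $R$, and reasonably ductile.
\end{corollary}
\begin{proof}
On frames, the order between issues used in that table is equality. So each condition is one clause. It has at most one influence premise, and this premise relates two distinct variables. Apply Lemma \ref{lem:pattern}.2.
\end{proof}

\begin{remark}\label{rem:source}
The proof of \cite[Proposition 22]{CMPTW} assumes that validity is preserved under the disjoint unions and bounded morphic images associated with $I$, $R$ and $S$. By \eqref{eq:table}, however, $\Diamond$ and $\pdra$ are modalities for $R^c$ and $S^c$, which these constructions do not respect. For instance, $\top\vdash\bot\star\bot$ says that $S$ is total, and totality is lost in a disjoint union.

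Corollary \ref{cor:all} also supplies replacements for two axioms of \cite[Proposition 21]{CMPTW}. On frames, the sequent $\blacksquare e\vdash e\star e$ of item 2 defines equanimity rather than positive coherence, and the sequent $\Diamond c\vdash c\pdra\tau$ of item 4 says that $R$ is total.
\end{remark}

\paragraph{Non-distributive lattices of agendas.} Under the sum rule of \cite[Section 4]{CMPTW}, not every set of issues is an agenda. To cover this case, call $\mathbb D\subseteq\mathcal P(D)$ an \emph{agenda lattice} on $\F$ if it is closed under arbitrary intersections and contains $\varnothing$, $D$, all singletons, and all sets $\{m\mid mRj\}$ and $\{n\mid S(n,j,m)\}$. On $(\F,\mathbb D)$, agenda variables range over $\mathbb D$, and the values of $\sqcap$, $\rhd$ and $\br$ are replaced by their closures in $\mathbb D$. The other connectives occurring in the sequents $\sigma_\pi$ keep their meaning.

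Every lattice of equivalence relations which is completely meet-generated by a nonempty set of bipartitions is of this form. One identifies an agenda with the set of generators above it, and reads off the relations by setting $mRj$ iff $\Diamond j\le m$, and $S(n,j,m)$ iff $j\pdra m\le n$.

\begin{proposition}\label{prop:nondistr}
Let $\varphi$ be a definable universal condition, and let $\mathbb D$ be an agenda lattice on $\F$. Then $\ax(\varphi)$ is valid on $(\F,\mathbb D)$ iff $\F\models\varphi$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:tests} still holds, since only the empty set has empty closure. On singletons, $\rhd$ and $\br$ already return members of $\mathbb D$, so Lemma \ref{lem:pattern}.1 still holds. Hence, if $\F$ violates $\varphi$, then $\ax(\varphi)$ is refuted on $(\F,\mathbb D)$. Conversely, a valuation which refutes some $\sigma_\pi$ on $(\F,\mathbb D)$ satisfies (a) and (b), because closure only enlarges the values of $\rhd$ and $\br$. So if $\ax(\varphi)$ is refuted on $(\F,\mathbb D)$, it is refuted on $\F$, and $\F$ violates $\varphi$ by Theorem \ref{thm:universal}.
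\end{proof}

\section{Arbitrary interaction conditions}\label{sec:gt}

In \eqref{eq:table}, a set of issues is complemented only at the first position of $R$ and of $S$. We call the pairs $(R,1)$ and $(S,1)$ \emph{exceptional}, and we call an issue \emph{active} if it is the first entry of a tuple in $R$ or in $S$. Thus, the language has access to complements only on the active issues. The next definition reflects this.

For proper filters $\Phi_1,\dots,\Phi_r$ on the appropriate sorts of $\F$, write $T^\sharp(\Phi_1,\dots,\Phi_r)$ if $T$ meets $A_1\times\dots\times A_r$ whenever $A_l\in\Phi_l$ for all $l$.

\begin{definition}
A \emph{filter morphism} from $\G$ to $\F$ is a pair $(h,U)$. Here $h$ assigns a proper filter on $C$ to each agent of $\G$ and a proper filter on $D$ to each issue of $\G$, and $U$ is a set of elements of $\G$ containing all agents and all active issues. For each $T\in\{I,R,R^c,S,S^c\}$ we require:
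\begin{itemize}
\item[(M1)] $h[U]$ is the set of all ultrafilters on $C$ and all ultrafilters on $D$.
\item[(M2)] If $T'(x_1,\dots,x_r)$, then $T^\sharp(h(x_1),\dots,h(x_r))$.
\item[(M3)] Suppose that $T^\sharp(u_1,\dots,h(x_k),\dots,u_r)$, where the $u_l$ ($l\ne k$) are ultrafilters. If $(T,k)$ is exceptional, suppose also that $x_k\in U$. Then there are $x_l\in U$ ($l\neq k$) with $h(x_l)=u_l$ and $T'(x_1,\dots,x_r)$.
\end{itemize}
If such a pair exists, then $\F$ is a \emph{filter image} of $\G$.
\end{definition}

By (M1), a filter image of a finite frame is finite.

\begin{lemma}\label{lem:extend}
If $\Phi$ is a proper filter and $[T]_k(A_l)_{l\ne k}\notin\Phi$, then there are ultrafilters $u_l\ni A_l$ such that $T^\sharp(u_1,\dots,\Phi,\dots,u_r)$, with $\Phi$ in position $k$.
\end{lemma}
\begin{proof}
For $A\in\Phi$, the sets $\{\bar x\in T\mid x_k\in A \text{ and } x_l\in A_l\text{ for all }l\ne k\}$ are nonempty and form a filter base. Extend it to an ultrafilter on $T$, and let $u_l$ be the image of this ultrafilter under the $l$-th projection.
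\end{proof}

\begin{proposition}\label{prop:preserve}
If $\F$ is a filter image of $\G$, then every sequent valid on $\G$ is valid on $\F$.
\end{proposition}
\begin{proof}
For $A\subseteq C$ or $A\subseteq D$, let $A^*$ be the set of elements $x$ of $\G$ of the same type with $A\in h(x)$, and let $A_*:=A^*\cap U$. Given a valuation $v$ on $\F$, put $w(p):=v(p)^*$ for each variable $p$. We show by induction on terms $a$ that
\begin{equation}\label{eq:sandwich}
v(a)_*\subseteq w(a)\subseteq v(a)^*.
\end{equation}
For constants, unions and intersections, this holds because each $h(x)$ is a proper filter, and is an ultrafilter when $x\in U$. On agents the two bounds coincide, so negation is covered as well.

For a connective of \eqref{eq:table}, consider $B=[T]_k(A_l)_{l\ne k}$ and $B'=[T']_k(A'_l)_{l\ne k}$. Here $A_l$ and $A_l'$ are the values of an argument under $v$ and $w$, or their complements if $(T,l)$ is exceptional. In both cases,
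\begin{equation}\label{eq:args}
(A_l)_*\subseteq A_l',\quad\text{and}\quad A_l\in h(x)\text{ whenever }x\in A_l'\text{ is the $l$-th entry of a tuple in }T'.
\end{equation}
In the first case, this is the induction hypothesis. In the second, let $a$ be the argument. If $-v(a)\in h(x)$, then $v(a)\notin h(x)$, so $x\notin w(a)$. If $x\notin w(a)$ and $x$ is active, then $x\in U$, so $v(a)\notin h(x)$, so $-v(a)\in h(x)$.

Let $x$ be an element of the type of position $k$, with $x\in U$ if $(T,k)$ is exceptional. We claim that $x\in B'$ iff $B\in h(x)$. If $x\notin B'$, then by (M2) and \eqref{eq:args}, every member of $h(x)$ meets $-B$, so $B\notin h(x)$. If $B\notin h(x)$, then Lemma \ref{lem:extend} and (M3) give a tuple in $T'$ with $k$-th entry $x$ and $l$-th entries in $(A_l)_*\subseteq A'_l$, so $x\notin B'$.

If $(T,k)$ is not exceptional, we obtain $B'=B^*$. If it is exceptional, then the connective has the values $-B$ and $-B'$. The set $-B'$ consists of active issues, so $-B'=(-B)_*$. This proves \eqref{eq:sandwich}.

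Finally, suppose that $v(a)\not\subseteq v(b)$. By (M1), some $x\in U$ has $v(a)\setminus v(b)\in h(x)$. By \eqref{eq:sandwich}, $x\in w(a)\setminus w(b)$. So every sequent refuted on $\F$ is refuted on $\G$.
\end{proof}

The converse adapts the saturation proof of the Goldblatt--Thomason theorem \cite[Section 3.8]{BdRV}.

\begin{thm}\label{thm:gt}
\begin{enumerate}
\item An elementary class of frames is definable iff it is closed under filter images.
\item A class of finite frames is definable relative to the finite frames iff it is closed under filter images.
\end{enumerate}
\end{thm}
\begin{proof}
Necessity is Proposition \ref{prop:preserve}. For sufficiency, let $K$ be the class, and let $\F$ validate every sequent valid throughout $K$. In item 2, $\F$ is finite. We show that $\F$ is a filter image of a member of $K$.

Take a variable $p_A$ for each $A\subseteq C$ and each $A\subseteq D$, keeping the two types apart, and let $v(p_A):=A$. Enlarging the supply of variables does not affect validity. For a term $a$, let $\bar a$ be the variable of the same type with value $-v(a)$. Let $\Delta$ be the set of coalition terms $\gamma$ with $v(\gamma)=C$. It is closed under intersection. For $\gamma\in\Delta$, the sequent $\At(\gamma)\vdash\bot_{\mathsf C}$ is refuted on $\F$, and hence on a member of $K$. So some valuation on a member of $K$ makes $\gamma$ true of all agents.

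\medskip\noindent
1. Regard variables as unary predicates, so that terms become first-order formulas. By compactness, there are $\G\in K$ and a valuation $w$ with $w(\gamma)=C'$ for all $\gamma\in\Delta$. Passing to an elementary extension, we may assume that $(\G,w)$ is $\omega$-saturated. We use three facts.
\begin{itemize}
\item[(i)] \emph{For each term $a$, $v(a)=\varnothing$ iff $w(a)=\varnothing$. In particular, $w(a)\cap w(\bar a)=\varnothing$.}

Indeed, $\Delta$ contains either the test $\Zt(a)$, respectively $\Et(a)$, or its negation.
\item[(ii)] \emph{If $x$ is an agent or an active issue of $\G$, then $x\in w(a)\cup w(\bar a)$ for each term $a$ of its type.}

For agents, $a\cup\bar a\in\Delta$. For issues, $e:=a\sqcap\bar a$ has $v(e)=D$, so ${\blacktriangleright}e$ and $e\abr\bot$ belong to $\Delta$. This says that all active issues of $\G$ lie in $w(e)$.
\item[(iii)] \emph{For terms $a_l$ ($l\neq k$), let $B:=[T]_k(v(a_l))_{l\ne k}$ and $B':=[T']_k(w(a_l))_{l\ne k}$. There is a term $b$ whose values under $v$ and $w$ are $B$ and $B'$ if $(T,k)$ is not exceptional, and $-B$ and $-B'$ if it is.}

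The term is read off from \eqref{eq:table}. Where an argument is complemented, insert $\bar a_1$ in place of $a_1$. By (i) and (ii), the sets $-w(\bar a_1)$ and $w(a_1)$ contain the same active issues, so this gives the right value under $w$.
\end{itemize}
With $a$ ranging over the terms of the type of $x$, define
\[
h(x):=\{A\mid A\supseteq v(a)\text{ for some $a$ with }x\in w(a)\},\qquad U:=\{x\mid x\in w(a)\cup w(\bar a)\text{ for all }a\}.
\]
By (i), each $h(x)$ is a proper filter. By (ii), $U$ contains all agents and active issues. If $x\in U$, then $h(x)$ is an ultrafilter, as one sees by taking $a=p_A$.

For an ultrafilter $u$, say that $x$ \emph{realizes} $u$ if $x\in w(a)$ for all $a$ with $v(a)\in u$. Then $x\in U$, since $v(a)\in u$ or $v(\bar a)\in u$ for each $a$. Also $h(x)\supseteq u$, and so $h(x)=u$. The terms $a$ with $v(a)\in u$ are closed under intersection. So by (i) and saturation, every ultrafilter is realized, and (M1) follows.

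For (M2), let $T'(\bar x)$ and $x_l\in w(a_l)$ for all $l$. Position 2 of each $T$ is an agent position. Take $b$ as in (iii) for $k=2$. Then $x_2\in w(a_2\cap\neg b)$, so $v(a_2\cap\neg b)\neq\varnothing$ by (i). This says that $T$ meets the product of the sets $v(a_l)$, as required.

For (M3), by saturation it is enough to show that $x_k\notin B'$ for any terms $a_l$ with $v(a_l)\in u_l$, where $B,B',b$ are as in (iii). The assumption on $T^\sharp$ gives $B\notin h(x_k)$. Suppose that $x_k\in B'$. If $(T,k)$ is not exceptional, then $x_k\in w(b)$, so $B\in h(x_k)$. If it is, then $x_k\in U$ and $x_k\notin w(b)$, so $x_k\in w(\bar b)$, and again $B\in h(x_k)$. Both cases are contradictory. Hence $(h,U)$ is a filter morphism.

\medskip\noindent
2. Let the \emph{depth} of a term be the maximal nesting of connectives from \eqref{eq:table}. There are now finitely many variables $p_A$, and hence finitely many inequivalent terms of depth at most 4. So there are $\G\in K$ and $w$ with $w(\gamma)=C'$ for all $\gamma\in\Delta$ of depth at most 4. The proofs above give (i) for terms of depth at most 2, and (ii) and (iii) for $a$ and $a_l$ of depth at most 1.

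Define $h$ as before, using only terms of depth at most 1, and let $U$ be the set of $x$ such that $h(x)$ is an ultrafilter. As before, each $h(x)$ is a proper filter, $U$ contains all agents and active issues, and (M2) holds. For each element $y$ of $\F$, the set $w(p_{\{y\}})$ is nonempty, and $h$ sends its members to the principal ultrafilter at $y$. This gives (M1).

For (M3), let $u_l$ be principal at $y_l$. If $(T,k)$ is not exceptional, apply (iii) with $a_l:=p_{\{y_l\}}$. Then $b$ has depth 1 and $v(b)\notin h(x_k)$, so $x_k\notin w(b)$. This gives witnesses $x_l\in w(p_{\{y_l\}})$, as required. If $(T,k)$ is exceptional, then $h(x_k)$ is principal at some $y_k$, and $T(\bar y)$ holds. Choose any $x_l\in U$ with $h(x_l)=u_l$. If $T'(\bar x)$ failed, then (M2) for $T^c$ would give $T^c(\bar y)$, a contradiction.
\end{proof}

The theorem becomes false, in both versions, if all issues are required to lie in $U$.

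\begin{example}\label{ex:filters}
Consider the condition `some issue is relevant to no agent'. It is preserved by every filter morphism for which $U$ contains all issues. Indeed, if it fails in $\F$, then $[R]_1(C)=\varnothing$. By Lemma \ref{lem:extend} and (M3), each issue in $U$ is then relevant to some agent.

However, the condition is not definable, even relative to the finite frames. Let $\F$ have agents $j_1,j_2$ and issues $m_1,m_2$, with $R=\{(m_1,j_1),(m_2,j_2)\}$ and $I=S=\varnothing$. Let $\G$ be obtained by adding an issue $m_0$ and no further tuples. Let $U$ consist of the old elements, send each of them to its principal ultrafilter, and put $h(m_0):=\{D\}$.

Conditions (M1)--(M3) are immediate on the old elements. At $m_0$, (M2) holds because $S^c$ is total and each agent of $\F$ finds some issue irrelevant. Condition (M3) holds at $m_0$ because $S$ is empty and every tuple of the right type containing $m_0$ lies in $(R^c)'$ or $(S^c)'$. So $\F$ is a filter image of $\G$, although only $\G$ satisfies the condition.
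\end{example}

\section{Deciding definability}\label{sec:complexity}

In this section, we determine how hard it is to check the criterion of Theorem \ref{thm:universal}.

\paragraph{Plain conditions.} Call a clause \emph{plain} if none of its conclusions is an $I$-atom or an equality between agents. A \emph{plain condition} is a finite conjunction of plain clauses. All conditions in \cite[Table 1]{CMPTW} are plain.

A \emph{weak map} between frames is a type-preserving map which is injective on issues, preserves $I$, and preserves and reflects $R$ and $S$. Such a map carries a violation of a plain clause to a violation of the same clause.

\begin{lemma}\label{lem:plain}
A plain condition $\varphi$ is definable iff, for every small $\Hh$ violating $\varphi$, there is a weak map $\Hh_0\to\Hh$ such that $\Hh_0$ is small, violates $\varphi$, and has a forest as its influence relation.
\end{lemma}
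\begin{proof}
If $\varphi$ is definable and $\Hh$ violates it, then so does $\Hh^u$, by Lemma \ref{lem:quotient}. Let $\Hh_0$ be a small subframe of $\Hh^u$ violating $\varphi$, and restrict the map $\Hh^u\to\Hh$ to it.

Conversely, let $h:\G\to\F$ be a quotient map such that $\F$ violates $\varphi$. Applying the hypothesis to a small subframe, we obtain a weak map $s:\Hh_0\to\F$ with $\Hh_0$ as in the statement. Lift $s$ through $h$: choose arbitrary preimages for the issues and for one root in each tree, and use the back conditions for the other agents. The lift is a weak map $\Hh_0\to\G$, so $\G$ violates $\varphi$. Now apply Theorem \ref{thm:universal}.
\end{proof}

\begin{thm}\label{thm:pi2}
Deciding whether a plain condition is definable is $\Pi_2^p$-complete. Hardness holds for conjunctions of three clauses.
\end{thm}
\begin{proof}
A small frame is described by $O(d^3)$ bits, and a violation is certified by a clause and an assignment. So Lemma \ref{lem:plain} puts the problem in $\Pi_2^p$.

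For hardness, we use the $\Pi^p_2$-complete problem of deciding the truth of $\forall\bar p\,\exists\bar q\,\theta$, where $\theta$ is a propositional conjunction of disjunctions of literals \cite{Stockmeyer,Wrathall}. Add to $\theta$ the disjunction $p\vee\neg p$ for each $p$ in $\bar p$, and let $N$ be the resulting number of disjunctions. Let $V$ be the set of occurrences of literals, and let $V_0$ be the set of occurrences in the added disjunctions. Two occurrences are \emph{adjacent} if they lie in different disjunctions and are not complementary. Consider the following patterns, each with a single agent variable $j$.
\begin{itemize}
\item $\alpha$ has an issue variable $m_a$ for each $a\in V$. It contains $jIj$, and $m_aRj$ for each $a\notin V_0$. For $a\ne b$ it contains $m_a\neq m_b$, together with $S(m_a,j,m_b)$ if $a$ and $b$ are adjacent and $\neg S(m_a,j,m_b)$ otherwise.
\item $\beta_1$ says that $m_1,\dots,m_N$ are distinct issues relevant to $j$, with $S(m_s,j,m_t)$ for all $s\ne t$.
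\item $\beta_2$ is $m\neq n\wedge\neg\, mRj\wedge\neg\, nRj\wedge\neg S(m,j,n)$.
\end{itemize}
Let $\varphi$ be the conjunction of the plain clauses $\neg\alpha$, $\neg\beta_1$ and $\neg\beta_2$.

Suppose that the quantified formula is true, and consider a realization of $\alpha$ in a frame which does not realize $\beta_2$. Each added disjunction has an occurrence $a$ with $m_aRj$. Choosing one in each gives a truth assignment to $\bar p$. Extend it to satisfy $\theta$, and choose a true occurrence in each original disjunction. The $N$ chosen occurrences realize $\beta_1$. Hence $\varphi$ is equivalent to the conjunction of the acyclic clauses $\neg\beta_1$ and $\neg\beta_2$, and is definable.

Suppose instead that some assignment to $\bar p$ has no satisfying extension. Let $\F$ have one agent $j$, with $jIj$, and have $V$ as its set of issues. Let $S(a,j,b)$ hold iff $a$ and $b$ are adjacent. Let all issues be relevant to $j$, except the occurrences in $V_0$ which are false under the assignment. Then $\F$ realizes $\alpha$. It does not realize $\beta_2$, since distinct irrelevant issues are adjacent. It does not realize $\beta_1$, since a realization would give a satisfying extension.

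The map $\F^u\to\F$ is a weak map, so $\F^u$ realizes neither $\beta_1$ nor $\beta_2$. Having no loops, $\F^u$ does not realize $\alpha$. So $\F^u$ satisfies $\varphi$ and $\F$ does not. By Lemma \ref{lem:quotient}, $\varphi$ is not definable.
\end{proof}

\paragraph{Horn conditions and groups.} A \emph{Horn condition} is a finite conjunction of clauses with at most one conclusion each. We associate two Horn conditions on $I$ with each finite presentation of a group $\Gamma$, with generators $g_1,\dots,g_n$ and nonempty relators.

Let $P$ be the digraph on $\{1,\dots,N\}$, where $N:=n+2$, with \emph{path edges} $(p,p+1)$ for $p<N$ and \emph{chords} $(1,k+2)$ for $1\le k\le n$. Walks in $P$ may follow edges in either direction. Let $c_k$ be the closed walk which follows the $k$-th chord from $1$ to $k+2$ and returns along the path edges. Let $\mathcal W$ consist of the following closed walks:
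\begin{itemize}
\item $(p,q,p)$ and $(q,p,q)$, for each edge $(p,q)$;
\item for each relator, the walk obtained by replacing each $g_k$ with $c_k$ and each $g_k^{-1}$ with the reverse of $c_k$.
\end{itemize}
Let $\lambda_p(y)$ be the conjunction $z_1Iz_2\wedge\dots\wedge z_{N-1}Iz_N$, in which $z_p$ is $y$ and the other variables are fresh at each use. For $c=(p_0,\dots,p_\ell)\in\mathcal W$, take distinct variables $y_0,\dots,y_\ell$. Let $\pi_c$ be the conjunction of all $\lambda_{p_t}(y_t)$ and, for each step of $c$, of $y_{t-1}Iy_t$ or $y_tIy_{t-1}$, according to whether the step follows its edge forwards or backwards. The atoms of $\pi_c$ form a tree.

Write $y\approx z$ if $y$ and $z$ have the same $I$-successors and the same $I$-predecessors. With all variables universally quantified, define
\[
\psi^{=}:=\bigwedge_{c\in\mathcal W}(\pi_c\to y_0=y_\ell),\qquad
\psi^{\approx}:=\bigwedge_{c\in\mathcal W}(\pi_c\to y_0\approx y_\ell),\qquad
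\chi:=\neg\bigwedge_{(p,q)\text{ an edge}}x_pIx_q .
\]
Each conjunct of $\psi^\approx$ amounts to four Horn clauses without equality, such as $\pi_c\wedge y_0Is\to y_\ell Is$ with $s$ fresh. So both $\psi^=$ and $\psi^\approx$ are conjunctions of acyclic Horn clauses, and $\psi^=$ implies $\psi^\approx$.

\begin{lemma}\label{lem:group}
Let $\psi$ be $\psi^=$ or $\psi^\approx$. Then $\psi\wedge\chi$ is preserved under quotient maps iff $\Gamma$ is trivial. It is preserved under quotient maps between finite frames iff $\Gamma$ has no nontrivial finite quotient.
\end{lemma}
\begin{proof}
A group is trivial iff each of its actions on a nonempty set has a point fixed by the whole group. It has no nontrivial finite quotient iff the same holds for its actions on nonempty finite sets. We relate failures of preservation to actions without fixed points, in a way that respects finiteness.

Let $\Gamma$ act on the right on a nonempty set $X$, with no fixed point. Let $\G$ have the agents $\{1,\dots,N\}\times X$, with the influence pairs
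\[
(p,x)\,I'\,(p+1,x)\qquad\text{and}\qquad(1,x)\,I'\,(k+2,xg_k).
\]
Let $\F$ have the digraph $P$ as its agents and influence relation. Give both frames one issue, and let $R$ and $S$ be empty. The first projection is a quotient map $\G\to\F$, and $\F$ violates $\chi$.

In $\G$, influence strictly increases the first coordinate, so $\lambda_p(y)$ forces $y$ to have first coordinate $p$. Hence a realization of $\pi_c$ is a lift of the walk $c$. Along this lift, the second coordinate is multiplied by the empty word, by a word $g_k^{\pm1}g_k^{\mp1}$, or by a relator. So $y_0=y_\ell$, and $\G\models\psi^=$. In a violation of $\chi$, the path edges would force $x_p=(p,x)$ for a single $x\in X$, and the chords would give $xg_k=x$ for all $k$. Hence $\G\models\psi\wedge\chi$, and preservation fails.

Conversely, let $h:\G\to\F$ be a quotient map such that $\G$ satisfies $\psi\wedge\chi$ and $\F$ does not. Acyclic clauses are preserved, so some agents $a_1,\dots,a_N$ of $\F$ violate $\chi$. Let $X_p:=h^{-1}(a_p)\ne\varnothing$. By the back conditions, for each edge $(p,q)$, every member of $X_p$ has a successor in $X_q$ and every member of $X_q$ has a predecessor in $X_p$. Following the path edges, we see that every $y\in X_p$ extends to a realization of $\lambda_p(y)$. So, since $\G\models\psi^\approx$, any walk in $\G$ which follows some $c\in\mathcal W$ through the sets $X_p$ has $\approx$-equivalent endpoints.

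Let $Y_p:=X_p/{\approx}$. The relation $I'$ is invariant under $\approx$. Hence, by the walks of length two in $\mathcal W$, it induces a bijection $Y_p\to Y_q$ for each edge $(p,q)$. Composing these bijections and their inverses along $c_k$ gives a permutation of $Y_1$. By the walks associated with the relators, these permutations define an action of $\Gamma$ on $Y_1$.

Suppose that this action had a fixed point. Transport it along the path edges to obtain a class in each $Y_p$. These classes are also related along the chords, so their representatives violate $\chi$ in $\G$, a contradiction. So the action has no fixed point, and $Y_1$ is finite if $\G$ is.
\end{proof}

We use three results from group theory.
\begin{itemize}
\item[(G1)] The halting problem is many-one reducible to the problem of whether a finite presentation presents the trivial group. This follows from the Novikov--Boone and Adian--Rabin constructions; see \cite{Miller}.
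\item[(G2)] No algorithm decides whether a finitely presented group has a nontrivial finite quotient \cite{BW}.
\item[(G3)] Some infinite finitely presented group has no nontrivial finite quotient \cite{Higman}.
\end{itemize}

\begin{thm}\label{thm:undecidable}
\begin{enumerate}
\item Deciding whether a universal condition is definable is $\Sigma^0_1$-complete. Hardness holds for Horn conditions without $R$ and $S$, both for those with no $I$-atom as a conclusion and for those without equality.
\item For each of these two classes of Horn conditions, definability relative to the finite frames is undecidable.
\item Some Horn condition is definable relative to the finite frames, but is not definable.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{thm:universal}, $\varphi$ is definable iff there is a first-order proof of its equivalence to a finite conjunction of acyclic clauses. So the problem is in $\Sigma^0_1$. The conditions $\psi^=\wedge\chi$ and $\psi^\approx\wedge\chi$ are computable from the presentation, and they belong to the first and second class respectively. By Theorem \ref{thm:universal} and Lemma \ref{lem:group}, each is definable iff $\Gamma$ is trivial, and is definable relative to the finite frames iff $\Gamma$ has no nontrivial finite quotient. The three items now follow from (G1), (G2) and (G3).
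\end{proof}

The reduction makes no use of issues, so it has a consequence for one-sorted logic.

\begin{corollary}\label{cor:tense}
It is undecidable whether an equality-free universal Horn sentence about one binary relation defines a class of Kripke frames which is definable in basic tense logic.
\end{corollary}
\begin{proof}
By the Goldblatt--Thomason theorem \cite{GT,BdRV}, applied to the frames $(C,I,I^{-1})$, an elementary class is definable in tense logic iff it is closed under generated subframes, disjoint unions and bounded morphic images, and reflects ultrafilter extensions.

Consider $\psi^\approx\wedge\chi$. Being universal, it is preserved under generated subframes. It also reflects ultrafilter extensions, since a frame is a substructure of its ultrafilter extension. It is preserved under disjoint unions, since the premises of each clause connect all its variables. Surjective bounded morphisms for $I$ and $I^{-1}$ are exactly the agent parts of quotient maps between frames with one issue and empty $R$ and $S$. So, by the proof of Lemma \ref{lem:group}, the sentence is preserved under them iff $\Gamma$ is trivial. Apply (G1).
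\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

On relational frames, the definable first-order conditions are those preserved under filter images. For universal conditions, the only obstacle to definability is a cycle of influence premises which cannot be eliminated, and whether it can be eliminated is undecidable in general. We close with three directions for further work.

\paragraph{A further influence connective.} Adding $[I^c]_1$ to the language makes every universal condition definable. One assigns the term $\At(p_i\to[I^c]_1(p_j))$ to the literal $iIj$, and then (a) holds for all literals. It would be useful to develop the proof theory of this extension.

\paragraph{Fixed winning rules.} Proposition \ref{prop:nondistr} transfers the definable universal conditions to all agenda lattices. More conditions may become definable once the lattices are restricted to those of one winning rule. We have not characterized definability relative to such a class.

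\paragraph{The basic modal language.} The proof of Corollary \ref{cor:tense} uses both directions of $I$. We leave open whether the corollary also holds for the language with only the forward modality.

\end{document}
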